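# Stirring an Ideal Liquid by Moving Its Container: A Necessary and Sufficient Condition for Cavities Diffeomorphic to a Ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article examines an extreme underactuated payload: an ideal liquid that completely fills a smooth rigid cavity diffeomorphic to a ball. The only input is the motion of the cavity. We prove an alternative that holds for every such shape. Either some nonempty proper closed subset of the interior, called a virtual wall, is preserved by all motions from rest, or every volume-preserving rearrangement generated away from the boundary can be approximated in $C^\infty$ by arbitrarily small rocking. The second case occurs exactly when the Lie rank condition holds for a single particle. In that case fast rocking also works for any smooth initial flow, and for a liquid initially at rest three quadrotors can fly the manoeuvre with taut cables. Generic shapes have no virtual wall. At the other extreme, ellipsoids are the only shapes in which nearby particles stay close under all motions from rest.

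## I. Introduction

Aerial vehicles are often asked to carry loads that move on their own. In [1], Nair, Banavar and Maithripala suspend a plate from three quadrotors, following the design of [2], and stabilize a ball that slides on it. The ball adds two unactuated degrees of freedom, and a container of fluid is named as a motivating payload. This raises the question of how much authority a rigid platform has over a load with infinitely many unactuated degrees of freedom. We consider a sealed container of ideal liquid.

The flow in a moving cavity goes back to Stokes and Zhukovsky [3]. In [4], Hannay asks how shaking rearranges the liquid, treats a thin toroidal shell, and finds a "virtual wall". We borrow his term. In [5], a set of particles in a three-dimensional ideal fluid is steered by passing fluid through the boundary. In [6] and [7], the velocity and the particle map are controlled by body forces on a torus. Approximate controllability on groups of diffeomorphisms is obtained in [8]–[10] for fields with special algebraic structure, whose brackets can be computed. Here no fluid crosses the wall and no body force is available. The three control fields are dictated by the shape and are rarely explicit.

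We prove the following for smooth cavities diffeomorphic to a ball.

- A group of incompressible flows that can steer one interior particle in every direction, at every point, approximates every incompressible flow supported in the interior (Theorem 1). Nothing is assumed about pairs of particles, jets or symmetries.
- Virtual walls are therefore the only obstruction to such rearrangements of the liquid (Theorem 2).
- Generic containers have no virtual wall (Theorem 3).
- The particle maps from rest are equicontinuous only for ellipsoids (Theorem 4).

The controls are open loop, and their cost is not estimated. We do not list all the shapes that have a virtual wall.

Several techniques are adapted from elsewhere. The jet analysis follows Cartan's theory of transitive Lie algebras [11]. The localization combines nilpotent lifting [12] with averaging in the style of the orbit method [13]. Analytic dependence on shape is used for generic controllability in [14], and our elimination argument is modelled on [15].

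Section II sets up the model, Section III constructs the controls, and Section IV studies particular shapes.

## II. Problem Formulation

A *container* is a compact smooth domain $M\subset\mathbb R^3$ diffeomorphic to a closed ball. Its interior is $\Omega$. It is fixed to the plate and filled with an incompressible inviscid liquid of constant density. The attitude obeys $\dot R=R\hat\omega$, and we work in the frame of the container.

Let $\mathfrak X$ be the space of smooth divergence-free fields on $M$ tangent to $\partial M$. Let $\mathcal D$ be the group of volume-preserving diffeomorphisms of $M$. Both carry the $C^\infty$ topology. Let $\mathcal D_c$ consist of the time-one maps of smooth time-dependent fields in $\mathfrak X$ supported in a compact subset of $\Omega$.

### A. Equations of Motion

For $a\in\mathbb R^3$, let $\Psi_a$ be harmonic with $\partial_n\Psi_a=(a\times x)\cdot n$ on $\partial M$, and put
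$$v_a=\nabla\Psi_a-a\times x .$$
This field belongs to $\mathfrak X$, is linear in $a$, is analytic in $\Omega$, and has curl $-2a$. Write $v_i=v_{e_i}$, and let $L$ be the Lie algebra generated by $v_1,v_2,v_3$.

Write the velocity relative to the container as $w=v_\omega+z$. The absolute velocity is $z$ plus a gradient, so the Euler equations become
$$\partial_tz+(w\cdot\nabla)z+(Dw)^Tz+\nabla q=0,\qquad z(t)\in\mathfrak X. \tag{1}$$
Gravity and translation affect only the pressure. The flow of $w$ is the *particle map*, and it transports $\operatorname{curl}z$. If the liquid starts from rest, then $z=0$ and every particle obeys
$$\dot x=\omega_1v_1(x)+\omega_2v_2(x)+\omega_3v_3(x). \tag{2}$$

A *virtual wall* is a nonempty, relatively closed, proper subset of $\Omega$ that is invariant under (2). A *rocking motion of amplitude $\eta$* is a smooth path $R(t)$ that stays within $\eta$ of $I$ and equals $I$ near both end times.

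### B. Standard Facts

If $\varphi_s=\mathrm{id}+sX+o(s)$ in $C^\infty$, then
$$(\varphi_{t/n})^n\to e^{tX}. \tag{3}$$
Hence, for a closed subgroup $H\subset\mathcal D$, the set $\mathfrak g=\{X\in\mathfrak X:e^{tX}\in H\ \forall t\}$ is a closed Lie algebra, invariant under pull-back by $H$.

We use the orbit theorem [16] and two topological results.

- **Haefliger [17].** If a smooth codimension-one foliation has a null-homotopic closed transversal, some leaf has nontrivial holonomy. An analytic foliation has no such transversal.
- **Smith [18].** A homeomorphism of $\mathbb R^3$ of prime order has a fixed point.

## III. Control Design

### A. The Internal Dynamics

**Theorem 1.** *Let $H\subset\mathcal D$ be a closed subgroup with Lie algebra $\mathfrak g$. If the fields of $\mathfrak g$ span $\mathbb R^3$ at every point of $\Omega$, then $H\supset\mathcal D_c$.*

*Proof.* The group $G$ generated by the flows of $\mathfrak g$ is transitive on $\Omega$. Let $\mathfrak g_x$ denote the fields vanishing at $x$. If $X_1,X_2,X_3\in\mathfrak g$ are independent at $x$, put $s(t)=e^{t_1X_1}e^{t_2X_2}e^{t_3X_3}$. Then $t\mapsto s(t)x$ is a chart. In particular, invariant fields and distributions are smooth and of constant rank.

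We use the following *lifting principle*. Suppose that $G$ acts on a bundle over $\Omega$, and that the lifts of $\mathfrak g_x$ all vanish at a point above $x$. The orbit of that point is three-dimensional, and the maps $s(t)$ show that it covers $\Omega$. Since $\Omega$ is simply connected, the orbit is an invariant section.

**Step 1: There is no invariant plane field or line field.**

Suppose first that $G$ preserves a codimension-one foliation. Holonomy preserves the transverse component of each $X\in\mathfrak g$. That component can be chosen nonzero, so all holonomy is trivial. On the other hand, Poincaré recurrence gives a recurrent orbit of $X$ transverse to the leaves. It can be closed up to a closed transversal, contradicting Haefliger's theorem.

Next suppose that $G$ preserves a line field $\ell$. The subspace $\mathfrak p_x=\{Y\in\mathfrak g:Y(x)\in\ell\}$ has codimension two and depends only on the leaf through $x$. Locally write $Y\equiv f_Y^1X_1+f_Y^2X_2$ modulo $\ell$, with fixed $X_1,X_2\in\mathfrak g$. The functions $f_Y^i$ are coordinates for the map $x\mapsto\mathfrak p_x$. The common kernel $P$ of their differentials is therefore an invariant integrable distribution containing $\ell$.

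We have just excluded $\dim P=2$. If $\dim P=3$, then $\mathfrak p_x$ is a fixed ideal with two-dimensional quotient. That quotient has a one-dimensional ideal, whose preimage defines an invariant codimension-one foliation. This is also excluded.

So $P=\ell$, and each leaf meets a small transversal disc at most once. Dividing the volume form by an area form on the disc gives each leaf a length element, canonical up to a constant factor. By Fubini's theorem, almost every leaf through the disc has finite length. By transitivity, every leaf does.

Orient $\ell$ and normalize each length to one. The unit tangent field $Z$ is invariant. Its local existence time is therefore uniform, so it is complete. All its orbits are then closed with least period one. The involution $e^{Z/2}$ has no fixed point, contradicting Smith's theorem.

Finally, a nonintegrable invariant plane field is contact everywhere. Its defining form $\alpha$ is fixed up to sign by $|\alpha\wedge d\alpha|=\mathrm{vol}$. The Reeb direction is then an invariant line field, which is impossible.

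**Step 2: At each $x\in\Omega$, $\mathfrak g$ realizes all finite jets of divergence-free fields.**

By Step 1 and the lifting principle, $\mathfrak h=\{DX(x):X\in\mathfrak g_x\}$ acts irreducibly. Thus it is conjugate to $\mathfrak{so}(3)$, $\mathfrak{so}(2,1)$ or $\mathfrak{sl}(3)$.

Let $\mathfrak q$ be the space of quadratic terms of fields in $\mathfrak g$ with zero 1-jet at $x$. Partial derivatives of elements of $\mathfrak q$ lie in $\mathfrak h$. In the two orthogonal cases, this forces $\mathfrak q=0$.

If $\mathfrak q=0$, the fields with zero 1-jet at $x$ form a closed ideal of finite codimension. The class of $(e^{tX})^*Y$ modulo this ideal solves a linear ODE, so the ideal is $G$-invariant. By transitivity it is zero, and $\mathfrak g$ is finite-dimensional.

The functions $\det(X,Y,Z)$, with $X,Y,Z\in\mathfrak g$, then span a finite-dimensional space on which $G$ acts orthogonally in $L^2$. The sum of squares of an orthonormal basis is invariant, so it is a positive constant on $\Omega$. But it vanishes on $\partial M$, where all the fields are tangent. This is a contradiction.

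Hence $\mathfrak q\ne0$ and $\mathfrak h=\mathfrak{sl}(3)$. The homogeneous divergence-free fields of a given degree form an irreducible $\mathfrak{sl}(3)$-module. So $\mathfrak q$ contains all the quadratic ones. The identity $[x_3^j\partial_2,\,x_2x_3\partial_1]=x_3^{j+1}\partial_1$ gives every higher degree by induction.

**Step 3: If $x\in\Omega$ and $y\in M\setminus\{x\}$, the fields of $\mathfrak g$ with zero 1-jet at $y$ realize all these jets at $x$.**

Put $W=\{Y(x):Y\in\mathfrak g_y\}$.

If $W=0$, counting codimensions gives $y\in\Omega$ and $\mathfrak g_y=\mathfrak g_x$. The lifting principle on $\Omega\times\Omega$ gives a diffeomorphism of $\Omega$ that commutes with $G$ and sends $x$ to $y$. The group $\Gamma$ of all diffeomorphisms commuting with $G$ acts freely. Its elements have constant Jacobian, so they preserve volume.

By Step 2, some field in $\mathfrak g_x$ has an isolated zero at $x$. That field vanishes on $\Gamma x$, so $x$ is isolated in $\Gamma x$. The $\Gamma$-translates of a small chart $\{s(t)x\}$ are therefore disjoint, and $\Gamma$ is finite. This contradicts Smith's theorem.

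Suppose $\dim W$ is 1 or 2. Then $\mathfrak g_x\cap\mathfrak g_y$ has codimension at most $\dim W$ in $\mathfrak g_x$. It lies in $\{X\in\mathfrak g_x:DX(x)W\subset W\}$, which has codimension two, so the two spaces coincide.

Choose $Y\in\mathfrak g_y$ with $Y(x)\neq0$, a vector $e\notin W$, and a linear form $l$ with $l(e)=0$ and $l(Y(x))=1$. A field $X\in\mathfrak g$ with leading term $l(\cdot)^2e$ at $x$ lies in $\mathfrak g_y$. But $[Y,X]\in\mathfrak g_x\cap\mathfrak g_y$ has linear part $2l(\cdot)e$, which does not preserve $W$.

Thus $W=\mathbb R^3$. The fields with zero 1-jet at $y$ have finite codimension in $\mathfrak g$. Their leading terms at $x$ therefore include all divergence-free fields of every sufficiently large degree. Bracketing with $\mathfrak g_y$ preserves the condition at $y$ and differentiates these leading terms in any direction. All lower degrees follow.

**Step 4: A separation estimate, uniform up to the boundary.**

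Define $\Phi(y,\zeta)(Y)=\zeta\cdot Y(y)$, and give $\mathfrak g$ the $L^2$ norm. Fix a small ball $B_0$ centred at a point $x_*\in\Omega$. We find a finite-dimensional $V\subset\mathfrak g$, containing a frame on $\bar B_0$, such that
$$\|\Phi(x,\xi)-\Phi(y,\zeta)\|_{V^*}\ge c|\xi||x-y| \tag{4}$$
for all $x\in\bar B_0$, $y\in M$ and $\xi,\zeta\in\mathbb R^3$.

For $y\in2B_0$, take $V$ to realize all 1-jets there. Test with a bounded $Y$ satisfying $Y(y)=0$ and $\xi\cdot DY(y)(x-y)=|\xi||x-y|$. Taylor's formula gives (4) if $B_0$ is small.

Suppose that no enlargement of $V$ works for $y\notin2B_0$. Compactness gives a net $m_\alpha=(y_\alpha,\zeta_\alpha)$ and a point $m=(x,\xi)$, with $|\xi|=1$ and $y_\alpha\to y\ne x$, such that $\Phi(m_\alpha)(Y)\to\Phi(m)(Y)$ for every $Y\in\mathfrak g$.

Let $\hat Y=(Y,-DY^T\zeta)$ be the cotangent lift. The symplectic product of $\hat X$ and $\hat Y$ is $\pm\Phi([X,Y])$. Choose $X_1,\dots,X_6\in\mathfrak g$ whose lifts form a basis at $m$. Convergence of the symplectic products shows that they eventually form a basis at $m_\alpha$. It also shows that the coordinates $c^\alpha(Y)$ of $\hat Y(m_\alpha)$ converge to those of $\hat Y(m)$.

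By Step 3, choose $Z\in\mathfrak g$ with zero 1-jet at $y$, with $\hat Z(m)=0$, and with $DZ(x)$ having eigenvalues $1,-1,0$. Put $Z_\alpha=Z-\sum c_i^\alpha(Z)X_i$. Then $Z_\alpha\to Z$ and $\hat Z_\alpha(m_\alpha)=0$.

In our bases, the matrix of $D\hat Z_\alpha(m_\alpha)$ has columns $-c^\alpha([Z_\alpha,X_i])$. It converges to the matrix of $D\hat Z(m)$, which has the eigenvalue 1. But its eigenvalues are, up to sign, those of $DZ_\alpha(y_\alpha)$, and this matrix tends to zero. The contradiction proves (4).

**Step 5: Localized fields.**

**Claim 1.** *There are a sequence $\lambda=\lambda_n\to\infty$ and exponents $C_1$, $C(k)$ with the following property. For every $N$ there are $u=u_n\in\mathfrak g$ and $x_n\in\bar B_0$ such that, for large $n$,*
$$\|u\|_{C^k(M)}=O(\lambda^{C(k)})\ \ \forall k,\qquad |u(x_n)|\ge\lambda^{-C_1},$$
$$|u(y)|\le\lambda^{-N}\quad\text{if }|y-x_n|\ge\lambda^{-1/2}.$$

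*Proof of Claim 1.* We first produce high frequencies. Take $X\in\mathfrak g_{x_*}$ with linear part $\operatorname{diag}(1,-1,0)$. On $k$-jets at $x_*$, the map $(e^X)^*$ has the eigenvalue $e^k$. The fields whose $k$-jets grow at a smaller rate form a proper closed subspace of $\mathfrak g$. By Baire's theorem, some $Y_0\in\mathfrak g$ lies outside all these subspaces.

Put $w=(e^{nX})^*Y_0$. The chain rule gives $\|w\|_{C^k(M)}=O(e^{\Lambda(k+1)n})$ for some $\Lambda$. For a ball $B$ centred at $x_*$, let $\gamma(B)$ be the infimum of those $\gamma$ for which some $C$ gives $\|w\|_{C^k(B)}=O(e^{(C+\gamma k)n})$ for all $k$. This number lies in $[1,\Lambda]$ and is monotone in the radius. We can therefore choose $B\subset B_0$ with $\gamma(2B)<\frac98\gamma(B)$.

Set $\lambda=e^{\gamma(B)n/8}$ and $d=\dim V$. For some integer $C_0$,
$$\|w\|_{C^0(M)}=O(\lambda^{C_0}),\qquad \|w\|_{C^j(2B)}=O(\lambda^{C_0+9j})\quad\forall j. \tag{5}$$
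By the definition of $\gamma(B)$, there are a fixed $k$ and a subsequence along which
$$\|w\|_{C^k(B)}\,/\,\lambda^{C_0+2d+7k}\to\infty. \tag{6}$$

We now filter $w$. Put $\epsilon=\lambda^{-5}$. Let $\mathfrak n=V\oplus\mathfrak n'$ be the free nilpotent Lie algebra of step $K$ on $V$, with group law $*$. The exponents in (5)–(7) do not depend on $K$, although implied constants may.

Let $\theta:\mathfrak n\to\mathfrak g$ be the linear map sending each formal bracket of length $j\le K$ to $\epsilon^j$ times the actual bracket. Put $U(a)=(e^{\theta(a)})^*$. For $p\in V^*$ define
$$T_pw=\int_{\mathfrak n}\chi(a)e^{-ip(a_1)}U(a)w\,da\in\mathfrak g\otimes\mathbb C .$$
Here $a=(a_1,a')$ and $\chi(a)=\chi_1(a_1)\chi_2(a')$ is smooth with compact support. We require $\chi_1(0)=1$ and $\int\chi_2=1$, and that the moments of $\chi_2$ of orders $1,\dots,N_0$ vanish, where $N_0=C_0+9k$. Clearly $\|T_pw\|_{C^j(M)}=O(\|w\|_{C^j(M)})$.

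Fourier inversion gives
$$(2\pi)^{-d}\int T_pw\,dp=\int\chi_2(a')U(0,a')w\,da'.$$
Since $\theta(0,a')=O(\epsilon^2)$, Taylor's formula and (5) show that the right side differs from $w$ by $O(\lambda^{C_0+9k-N_0})=O(1)$ in $C^k(B)$.

For $|p|\le\lambda^2$ and $x\in B$, replace the three coordinates of $a_1$ that belong to the frame by $(e^{\theta(a)}x-x)/\epsilon$. This change of variables converges smoothly to an invertible affine one as $\epsilon\to0$. It expresses $T_p$ as an integral operator on whose kernel each $x$-derivative costs $O((1+|p|)/\epsilon)=O(\lambda^7)$. These $p$ thus contribute $O(\lambda^{C_0+2d+7k})$ in $C^k(B)$.

For a large fixed $C_2$, integration by parts in $a_1$ shows that the range $|p|>\lambda^{C_2}$ contributes $O(1)$.

By (6), some $p$ with $\lambda^2\le|p|\le\lambda^{C_2}$ therefore has $\|T_pw\|_{C^k(B)}\ge\lambda^{-dC_2}$. Put $u=T_pw$. The inequality $\|u\|_{C^k}^2\le C\|u\|_{C^0}\|u\|_{C^{2k}}$ on $B$ gives $x_n\in\bar B$ and an exponent $C_1$ with
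$$|u(x_n)|\ge2\lambda^{-C_1}. \tag{7}$$

It remains to localize $u$. Let $Y\in V$ have norm at most one. By the Baker–Campbell–Hausdorff formula, the diffeomorphisms defining $U(sY)U(a)$ and $U(sY*a)$ have the same Taylor expansion in $\epsilon$ through order $K$. Lebesgue measure is invariant under $*$, so
$$e^{-isp(Y)}U(sY)u=\int\chi((-sY)*a)e^{-ip(a_1)}U(a)w\,da+\mathcal E(s).$$
The $j$-th derivative of $\mathcal E$ at zero is $O(|p|^j\epsilon^{K+1}\|w\|_{C^{j+1}(M)})$ in the supremum norm. Given $j$, choose $K$ so large that this is $O(1)$. Differentiating $j$ times gives
$$\|(\epsilon\operatorname{ad}_Y-ip(Y))^ju\|_{C^0(M)}=O(\lambda^{C_0}).$$
If $Y(y)=0$, the value of this field at $y$ is $(-\epsilon DY(y)-ip(Y))^ju(y)$. By duality,
$$\rho(y):=\operatorname{dist}_{V^*}(p,\Phi(y,\mathbb R^3))=\max\{|p(Y)|:Y\in V,\ \|Y\|\le1,\ Y(y)=0\}.$$
Thus $\rho(y)\ge\lambda$ implies $|u(y)|=O(\lambda^{C_0-j})$.

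Take $j>C_0+\max(N,C_1)$. Then (7) forces $\rho(x_n)<\lambda$. So $p$ lies within $\lambda$ of some $\Phi(x_n,\xi)$, and $|\xi|\ge c\lambda^2$. By (4), $\rho(y)\ge\lambda$ whenever $|y-x_n|\ge\lambda^{-1/2}$. The real or the imaginary part of $u$ proves the claim. □

**Step 6: Duality.**

Let $\mu$ be a continuous linear functional on $\mathfrak X$ that annihilates $\mathfrak g$. It is bounded in some $C^r$ norm. Define a vector distribution $b$ on $\Omega$ by $\langle b,A\rangle=\mu(\operatorname{curl}A)$. Every compactly supported divergence-free field in $\Omega$ is the curl of a compactly supported field. By the Hahn–Banach theorem, it suffices to show that $b=0$.

Suppose $b\ne0$. Transporting $\mu$ by $G$ preserves its order and its vanishing on $\mathfrak g$, and transports $b$ as a vector field. Averaging over $s(t)$, against a concentrated smooth weight, makes $b$ smooth and nonzero near some point. By Step 2, $G$ is transitive on nonzero tangent vectors. We may therefore prescribe both that point and the nonzero value of $b$ there.

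Apply Claim 1. Call a quantity *negligible* if it is $O(\lambda^{-N'})$ with $N'\to\infty$ as $N\to\infty$. Only finitely many such estimates occur below, so $N$ can be fixed in terms of $r$. By interpolation, derivatives of $u$ of any fixed order are negligible where $|x-x_n|\ge2\lambda^{-1/2}$. The lower bound at $x_n$ and the $C^2$ bound give $\|Du\|_{L^2}\ge\lambda^{-C_3}$, with $C_3$ independent of $N$.

Pass to a subsequence on which $x_n\to x_0$ and a fixed coordinate vector $e$ satisfies $\|\partial_eu\|_{L^2}^2\ge\frac13\|Du\|_{L^2}^2$. Arrange that $b$ is smooth near $x_0$ and $b(x_0)=e$.

Direct calculation gives
$$\partial_eu=[e,u],\qquad \operatorname{curl}u=-\sum_i\big[e_i,[e_i\times(x-x_n),u]\big].$$
By Step 2, the constant and rotational fields here can be replaced by bounded families in $\mathfrak g$ with the same $N$-jets at $x_n$. We obtain $u_1,u_2\in\mathfrak g$ that differ negligibly from $\partial_eu$ and $\operatorname{curl}u$ in $C^{r+1}(M)$.

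Now $\operatorname{curl}(u_1\times u_2)=-[u_1,u_2]$ lies in $\mathfrak g$. For a fixed cutoff $\vartheta$ equal to one near $x_0$, it follows that
$$\int\vartheta\,b\cdot(\partial_eu\times\operatorname{curl}u)$$
is negligible. However,
$$e\cdot(\partial_eu\times\operatorname{curl}u)=|\partial_eu|^2-\operatorname{div}((u\cdot e)\partial_eu).$$
The integral therefore equals $\|\partial_eu\|_{L^2}^2+o(\|Du\|_{L^2}^2)$, up to a negligible term. It is at least $c\lambda^{-2C_3}$, a contradiction.

Thus $\mathfrak g$ contains every compactly supported field of $\mathfrak X$. Approximating time-dependent fields by piecewise constant ones gives $H\supset\mathcal D_c$. ∎

### B. Design of the Container Motion

**Theorem 2.** *For every container, the following are equivalent.*

*(a) There is no virtual wall.*

*(b) The fields of $L$ span $\mathbb R^3$ at every point of $\Omega$.*

*(c) For every $\eta>0$, each $\varphi\in\mathcal D_c$ is a $C^\infty$ limit of particle maps of rocking motions of amplitude $\eta$, with the liquid starting from rest.*

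*Suppose that they hold. Fix an initial velocity $u_0\in\mathfrak X$, a target $\varphi\in\mathcal D_c$, an integer $k$, and $\delta,\eta,T>0$. Then there is a rocking motion of amplitude $\eta$ and duration less than $T$ during which the Euler equations have a classical solution. Its particle map is $\delta$-close in $C^k$ to $\varphi$. Its final velocity is $\delta$-close in $C^k$ to the field in $\mathfrak X$ whose curl is $\varphi_*\operatorname{curl}u_0$.*

*Proof.* Since $\mathcal D_c$ is transitive on $\Omega$, (c) implies (a).

Assume (a). By analyticity, the flows of the $v_a$ preserve the distribution spanned by $L$, and that spanned by any ideal of $L$. The set where $L$ has minimal rank is closed and invariant, so the rank is constant. It is not zero.

If the rank were two, $L$ would define an analytic foliation. A nonclosed leaf would produce a closed transversal. By Haefliger's theorem every leaf would be closed, and hence a virtual wall.

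If the rank were one, the plane $\{a:v_a(x)=0\}$ would depend continuously on $x$. It would be constant along orbits, because the ratio of two parallel divergence-free fields is a first integral. By (a) it would be constant on $\Omega$, contradicting $\operatorname{curl}v_a=-2a$. This proves (b).

Assume (b). By Theorem 1, the closure of the group of all particle maps from rest contains $\mathcal D_c$. The determinant argument of Step 2 shows that $L$ is infinite-dimensional.

Let $\hat L$ be generated by the fields $(R\hat a,v_a)$ on $SO(3)\times M$, and put $L_0=\{X:(0,X)\in\hat L\}$. This is an ideal of $L$ of codimension at most three, so it is nonzero. Its distribution is invariant under the particle maps, and hence under $\mathcal D_c$. Therefore $L_0$ spans $\mathbb R^3$ everywhere in $\Omega$.

For $X\in L_0$, products of iterated commutators give controlled paths, of length tending to zero, that end at $(I+o(s),\ \mathrm{id}+sX+o(s))$. Close the attitude path by an arc of length $o(s)$, and reparametrize it smoothly. By (3), $X$ belongs to the Lie algebra of the closed group generated by rocking motions of amplitude $\eta$. Such motions can be concatenated and reversed, so Theorem 1 gives (c).

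For the last assertion, choose a motion from (c) on $[0,1]$ and run it in time $\tau$. After rescaling time, we must solve (1) with the original $\omega$ and with $z(0)=\tau u_0$.

The extra terms in (1) are linear with smooth coefficients, and $v_\omega$ is tangent to the boundary. The local existence argument for the Euler equations in a bounded domain [19] therefore applies. For integers $s\ge3$ it gives
$$\tfrac{d}{dt}\|z\|_{H^s}\le C_s(1+\|z\|_{H^s})\|z\|_{H^s}.$$
For small $\tau$ the solution exists on $[0,1]$, and $z=O(\tau)$ in $H^s$. Taking $s$ large, its particle map converges to that of (2) in any prescribed $C^j$ norm. This map transports the vorticity. The div–curl estimate on the simply connected domain gives the assertion about the final velocity. ∎

### C. Design of Quadrotor Inputs

We use the quadrotor model of [1]. The cables have lengths $l_i$ and are attached to the plate at three non-collinear points $x_i$.

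**Corollary 1.** *Suppose that the container has no virtual wall, and that the system can hover with taut cables and nonzero thrusts. Starting from this hover with the liquid at rest, the quadrotors can approximate any $\varphi\in\mathcal D_c$ in any $C^k$ norm and return to hover. Tensions, thrusts and moments stay arbitrarily close to their hover values.*

*Proof.* When $z=0$, the filled container behaves as a rigid body with a modified inertia tensor [3]. The particle map depends on the path $R$ but not on its speed. Take a motion from Theorem 2(c) with small $\eta$, and run it slowly. The required wrench is then close to the hover wrench, together with any fixed number of its derivatives.

Add the minimum-norm correction to the hover cable forces, as in [1], obtaining nonzero forces $\mu_i$. With $o_p$ the position of the plate, set
$$o_i=o_p+Rx_i+l_i\mu_i/|\mu_i|,\qquad u_i=m_i(\ddot o_i+ge_3)+\mu_i .$$
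The thrust vectors $u_i$ stay close to their nonzero hover values. Together with fixed headings, they determine the quadrotor attitudes. Euler's rigid-body equations then determine the moments. ∎

## IV. Examples

In place of simulations, we determine how three classes of shapes behave.

### A. Generic Containers

Give containers the $C^\infty$ topology of embeddings of the closed ball. This is a Baire space.

**Theorem 3.** *For a residual set of containers, the six fields $v_i$ and $[v_i,v_j]$ span $\mathbb R^3$ at every interior point. These containers have no virtual wall.*

*Proof.* Fix an open ball $Q$ with rational centre and radius, and consider containers with $\bar Q\subset\Omega$. Let $\mathcal H$ be the Hilbert space of triples of harmonic gradients in $L^2(Q)$. Let $\Psi(\Omega)\in\mathcal H$ be the triple $(\nabla\Psi_{e_i})$. Call $x\in Q$ *bad* for an element of $\mathcal H$ if the six corresponding fields do not span there. The theorem follows from the next two claims, applied to each $Q$.

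**Claim 2.** *The elements of $\mathcal H$ with a bad point lie in countably many zero sets of nonzero analytic functions defined on balls of $\mathcal H$.*

*Proof of Claim 2.* A 1-jet consists of three values $p_i=v_i(x)$ and three traceless symmetric matrices $S_i$. All 24 coordinates can be prescribed.

Triples $(p_i)$ of rank at most one have codimension four. Triples of rank two have codimension one. In the latter case, change the basis of controls so that $p_3=0$, and let $\nu$ be normal to $p_1,p_2$. Badness requires
$$\nu\cdot Dv_3\,p_1=\nu\cdot Dv_3\,p_2=\nu\cdot(Dv_2\,p_1-Dv_1\,p_2)=0.$$
These are three independent affine conditions on the $S_i$. So the bad jets form an algebraic set of codimension at least four.

Let $\mathcal A$ be the countable ring of rational polynomials in $x$ and the derivatives of $\Psi$ at $x$. Badness is an equation $f=0$ with $f\in\mathcal A$. For a given $\Psi$, choose a bad point and functions $g_1,\dots,g_r\in\mathcal A$ that vanish there and have independent $x$-gradients. Make both choices so that $r$ is maximal.

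Suppose $r<3$, and complete the $g_i$ to a chart using coordinate functions. Jacobian determinants define derivations of $\mathcal A$ that span the tangent space of $\Sigma=\{g_1=\dots=g_r=0\}$. By maximality, they preserve the ideal of functions vanishing at the chosen point. Thus $f$ vanishes to infinite order along $\Sigma$, and by analyticity it vanishes on $\Sigma$ nearby. Moving along $\Sigma$ until a complementary coordinate is rational increases $r$. Hence $r=3$.

The implicit function theorem and separability now give countably many analytic maps $\zeta$, from balls of $\mathcal H$ to $Q$, such that every $\Psi$ with a bad point satisfies one of the equations $f(\Psi,\zeta(\Psi))=0$. None of these equations holds identically. Indeed, the map sending $\Psi$ to its 1-jet at $\zeta(\Psi)$ has corank at most three, so its image cannot lie in a set of codimension four. □

**Claim 3.** *If $E$ is a nonzero analytic function on a ball $\mathcal U\subset\mathcal H$, the containers with $\Psi(\Omega)\in\mathcal U$ and $E(\Psi(\Omega))=0$ form a nowhere dense set.*

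*Proof of Claim 3.* Otherwise $E\circ\Psi$ vanishes on an open set. Replacing $E$ by a suitable derivative, we may assume that $dE\ne0$ at $\Psi(\Omega_0)$ for some $\Omega_0$ in that set.

Nearby containers are related by embeddings that fix $Q$. Along segments of such embeddings, the pulled-back Neumann problem is coercive and has analytic coefficients. Thus $E\circ\Psi$ vanishes at every container joined to $\Omega_0$ by a path on which $\Psi$ stays in $\mathcal U$.

Let $\Omega\supset\Omega_0$ be a nearby enlargement, with added part $A=\Omega\setminus\Omega_0$. Let $\delta_i$ be the change of $\Psi_{e_i}$ on $\Omega_0$, and let $v_i$ refer to $\Omega$. The potential minimizes $\int|\nabla\phi-e_i\times x|^2$. Comparison with a smooth extension of the old potential gives
$$\|\nabla\delta_i\|_{L^2(\Omega_0)}^2+\|v_i\|_{L^2(A)}^2\le C|A|. \tag{8}$$

For $F\in L^2(Q)$, let $N_F$ solve $\int_{\Omega_0}\nabla N_F\cdot\nabla\phi=\int_QF\cdot\nabla\phi$ for all $\phi\in H^1(\Omega_0)$. Extend it smoothly across $\partial\Omega_0$. Since $v_i$ is orthogonal to gradients on $\Omega$,
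$$\int_QF\cdot\nabla\delta_i=-\int_Av_i\cdot\nabla N_F=O(|A|\,\|F\|). \tag{9}$$
So $\Psi$ changes by $O(|A|)$ in $\mathcal H$. Represent $dE$ by $(F_1,F_2,F_3)\in\mathcal H$, and write $N_i=N_{F_i}$.

Take two nearby boundary points $y_1,y_2$. Choose coordinates $(s_1,s_2,s_3)$ in which $\Omega_0=\{s_2<0\}$ and $y_{1,2}=(\pm1,0,0)$. Use polar coordinates $(\varrho,\theta)$ in the first two variables. Add to $\Omega_0$ the tube and film
$$\{1<\varrho<1+r,\ |s_3|<r/2,\ s_2\ge0\},\qquad\{\varrho\le1,\ |s_3|<r^3,\ s_2\ge0\}.$$
Round the edges by adding volume $o(r^2)$.

The result is a container. It can be deformed to $\Omega_0$ by thickening the film and lowering the resulting fin into the wall. Throughout this deformation it contains $\Omega_0$ and has added volume $O(r)$. By (8), $E\circ\Psi$ vanishes on it for small $r$.

By (8) and Cauchy–Schwarz, the vector measures $r^{-2}v_i1_A\,dx$ have weak limits along a subsequence. These limits have no atoms and are supported on the core arc $\gamma$ from $y_1$ to $y_2$. They are divergence-free outside $\bar\Omega_0$. Each is therefore a constant $\kappa_i$ times the unit tangent measure of $\gamma$. Since $|A|=O(r^2)$, equation (9) and $E=0$ give
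$$\sum_i\kappa_i\,(N_i(y_2)-N_i(y_1))=0. \tag{10}$$

To find $\kappa_i$, integrate $v_i\cdot\partial_\theta$ over the tube against $r^{-2}d\varrho\,d\theta\,ds_3$. Normalize $\delta_i$ to have mean zero. By (8) and the trace embedding $H^1(\Omega_0)\subset L^4(\partial\Omega_0)$, its averages over the two mouths are $O(r^{1/2})$. Hence
$$c\,\kappa_i=\Psi_{e_i}(y_2)-\Psi_{e_i}(y_1)-e_i\cdot\int_\gamma x\times dx,$$
where the potentials are those of $\Omega_0$, and $c>0$ does not depend on $i$.

We may deform $\gamma$ away from its ends. The variations of $\int_\gamma x\times dx$ are $2\int_\gamma\delta x\times dx$, and they span $\mathbb R^3$ when $\gamma$ is not straight. So (10) forces $N_i(y_1)=N_i(y_2)$ for each $i$.

Thus $N_i$ is constant on a boundary patch, where its normal derivative also vanishes. By unique continuation it is constant on $\Omega_0\setminus\bar Q$. Testing its equation with harmonic polynomials shows that $F_i$ is orthogonal to all their gradients. These are dense among harmonic gradients on $Q$, so $F_i=0$. This contradicts $dE\ne0$. ∎

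### B. Symmetric Containers

In a centrally symmetric container the fields $v_a$ are odd, so the centre is a virtual wall.

In a container of revolution, reflection in a meridian plane shows that $v_a$ is normal to that plane whenever $a$ lies in it. The three fields thus lie in a rotation-invariant distribution of rank at most two that contains the azimuthal direction. Where its rank is two it is integrable. So condition (b) fails, and these containers have virtual walls.

### C. Ellipsoids

For a delicate payload, one wants the opposite of stirring.

**Theorem 4.** *The particle maps of all motions from rest form an equicontinuous family on $M$ if and only if the container is an ellipsoid.*

*Proof.* In an ellipsoid the $v_a$ are linear and preserve the defining quadratic form [3]. This gives equicontinuity.

Conversely, the uniform closure $K$ of the particle maps is a compact connected group. A locally compact group acting faithfully on a connected three-manifold is a Lie group [20]. A periodic homeomorphism of a connected manifold that fixes an open set is the identity (Newman's theorem [18]). Extending by the identity outside $M$, we see that $K$ acts faithfully on $\partial M$. Every compact group of homeomorphisms of $S^2$ is conjugate into $O(3)$ [21].

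By (3), $L$ embeds in the Lie algebra of $K$. Since the $v_i$ are independent, $K\cong SO(3)$ and $L=\operatorname{span}\{v_i\}$. The action is smooth and has $\partial M$ as an orbit. Its orbit space is an interval, and $M$ retracts by deformation onto the orbit at the other end [18]. That orbit is therefore a point, which we take as the origin.

The linear parts of the $v_i$ preserve a positive quadratic form $\sum q_ix_i^2$. In its principal axes, the Hessians $S_i=D^2\Psi_{e_i}$ satisfy
$$S_1(0)=\sigma_1(e_2e_3^T+e_3e_2^T),\qquad \sigma_1=\frac{q_3-q_2}{q_3+q_2},$$
and cyclically. If all the potentials are quadratic, the orbit $\partial M$ is an ellipsoid.

Otherwise, let $\psi_i$ be their homogeneous terms of the lowest degree $k\ge3$ that occurs. The skew part of $D[v_i,v_j]$ is $\pm[S_i,S_j]$ plus a constant. It is constant, because $[v_i,v_j]$ is a combination of the $v_a$. Hence
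$$[S_i(0),D^2\psi_j]=[S_j(0),D^2\psi_i]. \tag{11}$$
If $\sigma_1\sigma_2\ne0$, put $f=\psi_1/\sigma_1$ and $g=\psi_2/\sigma_2$. With subscripts on $f$ and $g$ denoting derivatives, (11) reads
$$g_{33}-g_{22}=-f_{12},\qquad g_{12}=f_{11}-f_{33},\qquad g_{13}=-f_{23}. \tag{12}$$

*Three distinct axes.* Put $h=\psi_3/\sigma_3$, and use (12) with its cyclic versions. The last equations give $f_{23}=g_{13}=h_{12}=0$. Differentiating the first two in $x_3$ and using harmonicity gives $g_{223}=g_{333}=f_{113}=f_{333}=0$, and cyclically.

Differentiating them in $x_2$ and $x_1$, respectively, gives
$$\alpha:=f_{133}=g_{233},\qquad \beta:=g_{112}=h_{113},\qquad \gamma:=h_{223}=f_{122},$$
together with $2\alpha+\beta+\gamma=0$ and its cyclic versions. Thus $\alpha=\beta=\gamma=0$. By harmonicity all third derivatives vanish, contradicting $k\ge3$.

*Exactly two equal axes.* Let $q_1=q_2$, so that $\sigma_3=0$ and $\sigma_2=-\sigma_1\ne0$. Equation (11) gives $\psi_3=0$. The bracket relations with $v_3$ then show that $(\psi_1,\psi_2)$ is covariant under rotations about $e_3$. Therefore
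$$f=\alpha P_1-\beta P_2,\qquad g=-\alpha P_2-\beta P_1,$$
where $\alpha,\beta$ are constants and $P$ is the zonal harmonic polynomial of degree $k+1$. The last equation of (12) gives $\beta P_{333}=0$, and then the middle one gives $\alpha P_{133}=0$. Since $\deg P\ge4$, we obtain $\alpha=\beta=0$, again a contradiction.

*Three equal axes.* The $v_i$ now obey the bracket relations of the fields $-e_i\times y$. So there is a diffeomorphism $x:S^2\to\partial M$ carrying those fields to the $v_i$. Let $x',x''$ be its derivatives along an oriented orthonormal frame.

Pull back $\operatorname{curl}v_i=-2e_i$ as an identity of two-forms, multiply by $y_i$, integrate by parts and sum over $i$. This gives
$$\int_{S^2}(|x'|^2+|x''|^2)=2\int_{S^2}y\cdot(x'\times x'').$$
The integrand on the left is pointwise at least the one on the right, so they are equal. Hence $y$ is a unit normal to $\partial M$ at $x(y)$, and $dx$ is an orientation-preserving conformal map of $T_yS^2$. It is also symmetric, being the inverse of the Weingarten map. It is therefore scalar. The boundary is totally umbilic, so it is a sphere. ∎
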